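# The Error Floor of Sketched Canonical Polyadic Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how the errors of individual sketched solves accumulate when proximally regularized sketched alternating least squares runs at a fixed sketch size. First, it shows that near a nondegenerate minimizer the objective settles at a floor, which exceeds the error committed in one sweep by a factor $O((\log\kappa)^{1-2/N})$. Here $N$ is the order of the tensor and $\kappa$ is the condition number that governs the speed of the exact algorithm. For third-order tensors this is the cube root of a logarithm, whereas a sufficient-decrease analysis pays a factor $\kappa$. Second, it determines how proximal regularization lowers the exponent, and constructs tensors that attain the bound for every order and every level of regularization. Third, it shows that sweeping back and forth through the modes removes $\kappa$ from the floor.

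## 1. Introduction

The canonical polyadic decomposition (CPD) approximates a tensor $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$ by a sum of $R$ rank-one terms. Its factor matrices $\Theta=(A_1,\dots,A_N)$, with $A_n\in\mathbb R^{I_n\times R}$, are chosen to minimize

$$F(\Theta)=\|\mathcal X-[\![A_1,\dots,A_N]\!]\|_F^2 .$$

Alternating least squares (ALS) minimizes over one factor at a time. On large tensors each solve is commonly sketched, so that it uses only $m$ sampled fibers. One such solve raises $F$ above its exact value by a relative amount of order $\mu R/m$, where $\mu$ is a coherence.

Aggour, Gittens & Yener (2020) pointed out that a guarantee for one solve says little about the iteration. They proved convergence for sketches large enough to make every update decrease $F$, and they observed that fixed sketching rates stall above the error of exact ALS.

How high is the level at which a fixed sketch stalls? Each sweep injects a new error, and ALS needs about $\kappa$ sweeps to forget an old one. A geometric series therefore suggests a floor $\kappa$ times the error of a sweep. Demanding decrease at every update leads to the same factor. If this were the truth, small sketches would be of little use on ill-conditioned tensors.

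We determine the worst-case accumulation up to a constant that depends only on $N$. The contributions are the following.

1. Theorem 1 establishes a floor $\Phi/m$, with a remainder whose constants do not depend on the dimensions of the tensor. Theorem 2 bounds the accumulation factor by $O((\log\kappa)^a)$. The exponent is $a=1-2/N$ without regularization, and it decreases to zero as the regularization grows.

2. Theorem 3 shows that this bound is attained, even at the unique best rank-one approximation of a tensor, with perfectly incoherent factors.

3. Theorem 4 shows that the update order $1,\dots,N,N-1,\dots,2$ has a bounded accumulation factor.

The algorithm and its floor are described in § 2, and § 3 draws the consequences for parameter selection. Earlier work is discussed in § 4, and § 5 concludes. All proofs are in the supplementary material that follows the references.

### 1.1. Notation

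Throughout, $N\ge3$. The unfolding $X_{(n)}$ has $J_n=\prod_{l\ne n}I_l$ columns $x_j$. The Khatri–Rao product of all factors except $A_n$ is $K_n$; its rows are $k_j^T$, and $G_n=K_n^TK_n$. We write $\lesssim$ for inequality up to a constant that depends only on $N$.

Complex inner products are linear in the first argument, and $W(B)$ is the numerical range of $B$. A matrix is *$\theta$-sectorial* if $|\operatorname{Im}z|\le\tan\theta\,\operatorname{Re}z$ on its numerical range.

## 2. Sketched CPD-ALS at a Fixed Sketch Size

A sweep updates the modes $n=1,\dots,N$ in turn. For each mode it draws fresh indices $j_1,\dots,j_m$ uniformly with replacement and sets

$$A_n\leftarrow\operatorname*{argmin}_A\ \frac{J_n}{m}\sum_{l=1}^m\|x_{j_l}-Ak_{j_l}\|^2+\lambda\|A-A_n\|_F^2, \tag{1}$$

where $\lambda\ge0$. This is the update studied by Aggour et al. (2020), at sketching rate $m/J_n$.

After each sweep we *normalize*: the columns of $A_1,\dots,A_{N-1}$ are rescaled to root mean square one, and $A_N$ absorbs the scales. This fixes the strength of the proximal term. When $\lambda=0$ it does not affect the fitted tensors. Let $\Theta_t$ be the iterate after $t$ sweeps.

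### 2.1. The Error Floor

We use the standard condition for local linear convergence of exact ALS (Uschmajew, 2012).

**Assumption 1 (Nondegenerate Minimizer)** *The point $\Theta_*$ is a normalized local minimizer of $F$ at which every $G_n$ is invertible. The kernel of $H=\frac12\nabla^2F(\Theta_*)$ is exactly the tangent space to the column rescalings that preserve the fitted tensor.*

The following quantities are evaluated at $\Theta_*$. Put $F_*=F(\Theta_*)$, and let $D$ be the block diagonal part of $H$, with one block per mode. Define $1/\kappa$ to be the smallest nonzero eigenvalue of $(D+\lambda I)^{-1}H$.

Let $e_{n,j}$ be the columns of the unfolded residual, let $\ell_{n,j}=k_j^TG_n^{-1}k_j$ be the leverage scores, and put

$$\mu=\max_{n,j}\frac{J_n\ell_{n,j}}R,\qquad \sigma=\sum_{n=1}^NJ_n\sum_j\ell_{n,j}\|e_{n,j}\|^2\le N\mu RF_* .$$

To leading order, $\sigma/m$ is the total expected excess error of the $N$ unregularized sketched solves, each started at $\Theta_*$. Finally, set

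$$h=\max_n\|K_n\|_2^2,\qquad \omega=\frac h{h+\lambda},\qquad a=\frac2\pi\arctan\Big(\frac{h}{h+2\lambda}\cot\frac\pi N\Big). \tag{2}$$

**Theorem 1 (Existence of the Floor)** *Under Assumption 1 there are $\Phi\ge0$ and $C,c>0$ with the following property. Let $\Theta_0$ be normalized and entrywise within $c$ of $\Theta_*$. If $m\ge C$ and $t\le e^{cm}$, there is an event $\Omega_t$ of probability at least $1-e^{-cm}$ such that*

$$\Big|\,\mathbb E\big[1_{\Omega_t}(F(\Theta_t)-F_*)\big]-\frac\Phi m\,\Big|\le C\,I_1\cdots I_N\,\big(e^{-ct}+m^{-3/2}\big).$$

*The constants $C,c$ depend only on $N$, $R$, and upper bounds for $\kappa$, $\lambda/J_n$, $\|J_nG_n^{-1}\|_2$, and the magnitudes of the entries of $\mathcal X$ and $\Theta_*$.*

The factor $I_1\cdots I_N$ is the number of terms in $F$. The required $m$ does not grow with the tensor, so the theorem covers arbitrarily small sketching rates. The main result bounds $\Phi$.

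**Theorem 2 (Accumulation Bound)** *Under Assumption 1,*

$$\Phi\lesssim\omega\,\sigma\,\log^a(3+\kappa).$$

*In particular, if $\lambda=0$ then $\Phi\lesssim\mu RF_*\log^{1-2/N}(3+\kappa)$.*

The fractional power of the logarithm is necessary.

**Theorem 3 (Sharpness)** *Fix $N\ge3$ and $\omega\in(0,1]$; these determine $a$. For every sufficiently large $\bar\kappa$ there are a tensor of order $N$ and a value of $\lambda$ with the following properties. The best rank-one approximation is unique, and it has factors satisfying Assumption 1 with $\mu=1$, $h/(h+\lambda)=\omega$, $\kappa\le\bar\kappa$, $\sigma>0$, and*

$$\Phi\gtrsim\omega\,\sigma\,\log^a\bar\kappa .$$

The mechanism is as follows. A sketching error lies in a single factor, so it has only a small component along any direction that ALS corrects slowly. However, a cyclic sweep is not self-adjoint, and it can transfer error between its $O(\log\kappa)$ time scales. The transfer is limited by a sector of half-angle $\pi a/2$. The extreme case occurs when the $N$ corrections in a sweep trace a regular polygon.

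## 3. Selecting the Sketch Size and the Sweep Order

Suppose $F_*>0$. By Theorems 1 and 2, for all sufficiently small $\varepsilon$, a fixed sketch of size

$$m=O\big(\omega\mu R\,\log^a(3+\kappa)/\varepsilon\big) \tag{3}$$

brings the expected excess error on $\Omega_t$ below $\varepsilon F_*$, once the transient has decayed.

In comparison, the sufficient-decrease condition of Aggour et al. (2020) asks for at least order $\mu R/\nu$ samples, where $\nu$ is the relative decrease available to an exact block update. Take $\lambda=0$ and an iterate with excess $\varepsilon F_*$ along the slowest direction. To leading order $\nu\le\varepsilon/\kappa$, so that condition asks for order $\mu R\kappa/\varepsilon$ samples. Allowing individual updates to increase $F$ replaces $\kappa$ by $(\log\kappa)^{1-2/N}$.

Regularization improves (3) in two ways: it contributes the factor $\omega$, and it lowers the exponent. For $N=3$, taking $\lambda=h$ changes $a$ from $1/3$ to about $0.12$. The price is a larger $\kappa$, and hence a longer transient.

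### 3.1. Symmetric Sweeps

The remaining dependence on $\kappa$ comes from the order of the updates.

**Theorem 4 (No Accumulation)** *Suppose that Assumption 1 holds and that each sweep applies (1) in the order $1,2,\dots,N,N-1,\dots,2$. Then Theorem 1 holds with a constant $\Phi\lesssim\omega\sigma$.*

For a third-order tensor, this amounts to updating the second factor twice per sweep. By Theorem 3, the extra solve can lower the floor by an unbounded factor.

## 4. Related Work

Sampling methods for CPD-ALS include those of Cheng et al. (2016), Battaglino et al. (2018), Larsen & Kolda (2022), Malik (2022), and Fakih et al. (2026). Their sample-size guarantees concern one least squares solve. Aggour et al. (2020) control the whole iteration through sufficient decrease, and Cao et al. (2020) analyze a stochastic ALS method with diminishing steps. These works do not determine the floor at a fixed sketch size.

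Theorem 1 is a linearization of the kind used for constant-step stochastic gradient descent (Dieuleveut et al., 2020). Gauss–Seidel with isotropic Gaussian block noise is the Gibbs sampler, whose stationary law is explicit (Goodman & Sokal, 1989). Sketching noise is shaped by the residual and can be far from isotropic.

The closest mathematical results concern cyclic projections, which correspond to $\lambda=0$. Delyon & Delyon (1999) and Badea & Seifert (2016) study them through the numerical range. Jeong et al. (2023) characterize the union of the numerical ranges of products of projections, and Lemma 1 is in the spirit of their extremal problem. Reich & Zalas (2022) prove $O(k^{-1/2})$ decay from starting points in the sum of the subspaces being projected out. Squaring that rate and summing until geometric decay takes over gives a factor $\log\kappa$. Theorems 2 and 3 replace it by the exact power, and also cover proximal steps.

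The proofs borrow from work on Kato's square root problem. Lemma 3 is the Schwarz lemma argument of Kato (1961), with the sector angle retained; Arlinskiĭ (2021) records that the angle passes from $B$ to $B^{-1/2}B^{*1/2}$. The square function estimate in Appendix C is of the type studied by Le Merdy (2014). The use of geometrically spaced eigenvalues in Appendix D follows the counterexamples of McIntosh (1972) and McIntosh & Yagi (1990). The steps specific to this paper are the reduction of a proximal sweep to a matrix with the optimal sector angle, and the realization of the extremal matrices by sketched CPD-ALS.

## 5. Conclusions & Future Work

In the worst case, the errors of cyclic sketched ALS accumulate by a fractional power of $\log\kappa$, with the exponent given in (2). Under symmetric sweeps they accumulate by a bounded factor.

These results are local and concern the leading term in $1/m$. The neighborhood in Theorem 1, and the sketch size at which that term dominates, may depend on $\kappa$. Determining that dependence is a natural next step. Proposition 1 does not depend on the sampling scheme, so it should also be useful for other sketches.

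---

# Supplementary Material

We use two published inequalities.

* **Pinelis (1994).** The average of $m$ independent centered Hilbert space vectors, each of norm at most one, has norm above $s$ with probability at most $2e^{-ms^2/2}$.
* **Crouzeix & Palencia (2017).** If $\varphi$ is a matrix-valued function holomorphic near $W(B)$, then $\|\varphi(B)\|\le(1+\sqrt2)\sup_{W(B)}\|\varphi\|$.

## A. The Linearized Sweep

For a perturbation $\delta$ of $\Theta_*$, let $M_n\delta$ have $n$th block $(H\delta)_n(G_n+\lambda I)^{-1}$ and all other blocks zero. Let $\mathcal H$ be the space of perturbations modulo $\ker H$, with norm $\|\delta\|_H^2=\langle H\delta,\delta\rangle$.

The operator $M_n$ is self-adjoint on $\mathcal H$. The $n$th diagonal block of $H$ is right multiplication by $G_n$, so the nonzero eigenvalues of $M_n$ are those of $G_n(G_n+\lambda I)^{-1}$. Also $\sum_nM_n=(D+\lambda I)^{-1}H$. Hence, on $\mathcal H$,

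$$0\preceq M_n\preceq\omega I,\qquad\sum_nM_n\succeq\kappa^{-1}I. \tag{4}$$

Put $Q_n=I-M_n$ and $T=Q_N\cdots Q_1$.

Let $\xi_n$ be the random perturbation whose only nonzero block is the $n$th, equal to $\frac{J_n}m\sum_le_{n,j_l}k_{j_l}^TG_n^{-1}$. Its summands are centered because $\nabla F(\Theta_*)=0$. Therefore $m\sum_n\mathbb E\|\xi_n\|_H^2=\sigma$. The floor constant, which does not depend on $m$, is

$$\Phi=m\sum_{n=1}^N\sum_{k\ge0}\mathbb E\,\|T^kQ_N\cdots Q_{n+1}M_n\xi_n\|_H^2 . \tag{5}$$

We record how a sweep dissipates energy; the norms below are those of $\mathcal H$. Given $y$, define

$$u_1=y,\qquad d_n=M_nu_n,\qquad u_{n+1}=u_n-d_n,\qquad \mathcal D(y)=\sum_n\langle M_nu_n,u_n\rangle .$$

Then

$$\sum_n\|d_n\|^2\le\omega\mathcal D(y),\qquad\sum_n\|M_n^{1/2}y\|^2\lesssim\mathcal D(y)\le\|y\|^2-\|Ty\|^2. \tag{6}$$

The three inequalities follow, in order, from $M_n^2\preceq\omega M_n$, from $y=u_n+\sum_{l<n}d_l$, and from $I-Q_n^2\succeq M_n$. By (4) and (6), $1-\|T\|^2\gtrsim1/\kappa$. Thus (5) converges and $I-T$ is invertible.

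## B. Proof of Theorem 1

In this section only, $\|A\|^2=\|A\|_F^2/I_n$ for a matrix of the shape of $A_n$, and $F$, $\Phi$ and $\|\cdot\|_H^2$ are divided by $I_1\cdots I_N$. Constants depend only on the quantities listed in the theorem. Write $\lambda_n=\lambda/J_n$ and $\delta_t=\Theta_t-\Theta_*$.

Update (1) is

$$A_n\leftarrow A_n+\hat Y(\hat G+\lambda_nI)^{-1},\qquad \hat Y=\frac1m\sum_l(x_{j_l}-A_nk_{j_l})k_{j_l}^T,\quad\hat G=\frac1m\sum_lk_{j_l}k_{j_l}^T .$$

The conditional means of $\hat Y$ and $\hat G$ are $Y=-\nabla_{A_n}F/(2J_n)$, with the unscaled gradient, and $\bar G=G_n/J_n$. Both are evaluated at the current iterate.

The functions $F$, $Y$ and $\bar G$ are built from multilinear maps whose norms, in the present scaling, are bounded independently of the dimensions. Their derivatives near $\Theta_*$ are therefore bounded by constants. The same is true of the normalization map.

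**Contraction.** Let $\Pi$ be the derivative of the normalization map at $\Theta_*$. It annihilates $\ker H$, and $\Pi\delta-\delta\in\ker H$. The bounds on $\kappa$ and $J_nG_n^{-1}$ give

$$\|\Pi\delta\|\le C\operatorname{dist}(\delta,\ker H)\le C\|\delta\|_H .$$

An exact normalized sweep has derivative $\mathcal T=\Pi Q_N\cdots Q_1$, which induces $T$ on $\mathcal H$. Hence $\|\mathcal T^k\|\le Ce^{-ck}$. It follows that $\mathcal T$ contracts the equivalent norm $|\delta|_\circ=\sum_{k\ge0}\|\mathcal T^k\delta\|$ by a factor $1-c$.

**The good event.** Define the deviation of an update to be $\Delta=\|\hat Y-Y\|+\|\hat G-\bar G\|_F$, and let $\Delta_t$ be the sum of the deviations in sweep $t+1$. Let $\Omega_t$ be the event that every deviation in the first $t$ sweeps is at most $s_0$.

Choose a small constant $r$, and then a sufficiently small $s_0$. If $|\delta_t|_\circ\le r$, Taylor's theorem gives, on $\Omega_{t+1}$,

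$$|\delta_{t+1}|_\circ\le(1-c)|\delta_t|_\circ+C\Delta_t\le r. \tag{7}$$

The intermediate iterates stay within $Cr$ of $\Theta_*$, and $cI\preceq\hat G\preceq CI$ at each update.

The rows of the factors also stay bounded. Row $i$, written as a column $v$, is replaced by

$$(\hat G+\lambda_nI)^{-1}\Big(\lambda_nv+\frac1m\sum_l(x_{j_l})_i\,k_{j_l}\Big).$$

By Cauchy–Schwarz, the average has Euclidean norm at most $C\|\hat G\|_2^{1/2}$. The new row thus has norm at most $w|v|+C$, for a constant $w<1$. Normalization multiplies row norms by at most $1+Cr$. Taking $r$ so small that $w(1+Cr)<1$ gives a bound uniform in $t$.

Consequently the summands of $\hat Y$ and $\hat G$ are bounded as long as all earlier deviations were at most $s_0$. On that event, Pinelis's inequality gives $\Pr(\Delta>s\mid\text{past})\le4e^{-cms^2}$. A union bound, and Minkowski's inequality applied to (7), now yield

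$$\Pr(\Omega_t^c)\le Cte^{-cm},\qquad\|1_{\Omega_t}\delta_t\|_{L^4}\le C(e^{-ct}+m^{-1/2}). \tag{8}$$

**Comparison with the linear process.** Consider an update at $\Theta=\Theta_*+\delta$ with $\Delta\le s_0$, and form $\xi_n$ from the same indices. Expanding $Y$ and the inverse matrix shows that the new perturbation is

$$Q_n\delta+M_n\xi_n+O(\|\delta\|^2+\Delta^2+\Delta'),\qquad\Delta'=\|\hat Y(\Theta)-Y(\Theta)-\hat Y(\Theta_*)\| .$$

The quantity inside $\Delta'$ is a centered average. Since the rows are bounded, each summand of $\hat Y(\Theta)-\hat Y(\Theta_*)$ has norm at most $C(\|\delta\|+|k_j(\Theta)-k_j(\Theta_*)|)$. Its mean square over $j$ is at most $C\|\delta\|^2$. Thus $\mathbb E[\Delta'^2\mid\text{past}]\le C\|\delta\|^2/m$.

Composing the updates and the normalization, and using (8), gives

$$\delta_{t+1}=\mathcal T\delta_t+\chi_t+\varrho_t,\qquad\|1_{\Omega_{t+1}}\varrho_t\|_{L^2}\le C(e^{-ct}+m^{-1}).$$

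Here the $\chi_t$ are independent copies of $\Pi\sum_nQ_N\cdots Q_{n+1}M_n\xi_n$.

Define $\bar\delta_0=0$ and $\bar\delta_{t+1}=\mathcal T\bar\delta_t+\chi_t$. Summing geometric series gives

$$\|\bar\delta_t\|_{L^4}\le Cm^{-1/2},\qquad\|1_{\Omega_t}(\delta_t-\bar\delta_t)\|_{L^2}\le C(e^{-ct}+m^{-1}).$$

By independence and (5), $\mathbb E\|\bar\delta_t\|_H^2=\Phi/m+O(e^{-ct})$. The part of this expectation on $\Omega_t^c$ is at most $Cm^{-1}\Pr(\Omega_t^c)^{1/2}$.

Finally, $F(\Theta_t)-F_*=\|\delta_t\|_H^2+O(\|\delta_t\|^3)$ on $\Omega_t$. Cauchy–Schwarz and (8) give the theorem, after decreasing $c$. ∎

## C. Proofs of Theorems 2 and 4

We work in the complexification of $\mathcal H$. Put

$$\rho=\frac\omega{2-\omega}=\frac h{h+2\lambda}\in[\omega/2,\omega],\qquad\gamma=\cot\frac\pi N,\qquad\theta=\frac{\pi a}2,\qquad\zeta=e^{2\pi i/N}.$$

Then $\tan\theta=\rho\gamma$ and $0<\theta\le\pi/2-\pi/N$. For vectors $d_1,\dots,d_n,\dots,d_N$ and $b\in\mathbb C^N$, write $|d|^2=\sum_n\|d_n\|^2$, $g=\sum_nd_n$ and $b\cdot d=\sum_nb_nd_n$.

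**Lemma 1** *There is a real vector $b=b'+(C_1/\rho)\mathbf 1$, with $\|b'\|\lesssim1$ and $0<C_1\lesssim1$, such that the form*

$$q(d)=\frac{|d|^2}\omega+\sum_{l<n}\langle d_l,d_n\rangle+\langle b\cdot d,g\rangle$$

*satisfies $\operatorname{Re}q\ge(|d|^2/4+\|g\|^2)/\rho$ and $|\operatorname{Im}q|\le\tan\theta\,\operatorname{Re}q$.*

*Proof.* Expanding $\|g\|^2$ gives

$$\operatorname{Re}q=\frac{|d|^2}{2\rho}+\Big(\frac12+\frac{C_1}\rho\Big)\|g\|^2+\operatorname{Re}\langle b'\cdot d,g\rangle .$$

The first claim follows whenever $C_1\ge1+\|b'\|^2$.

Let $t_n=2n/N$, and expand $d_n=N^{-1/2}\sum_{k=0}^{N-1}\hat d_k\zeta^{-nk}$. Then

$$\mathcal A:=\operatorname{Im}\Big(\sum_{l<n}\langle d_l,d_n\rangle+\langle t\cdot d,g\rangle\Big)=\sum_{l<n}\Big(1-\frac{2(n-l)}N\Big)\operatorname{Im}\langle d_l,d_n\rangle=\frac12\sum_{k=1}^{N-1}\cot\frac{\pi k}N\,\|\hat d_k\|^2 .$$

The last step holds because the form is circulant and $\sum_{s=1}^{N-1}(1-2s/N)\sin(2\pi sk/N)=\cot(\pi k/N)$ for $1\le k<N$. With $w=(\rho\gamma+i)b'-it$, we obtain

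$$\rho\gamma\operatorname{Re}q-\operatorname{Im}q=\Big(\frac\gamma2|d|^2-\mathcal A\Big)+\gamma\Big(\frac\rho2+C_1\Big)\|g\|^2+\operatorname{Re}\langle w\cdot d,g\rangle. \tag{9}$$

The first bracket is $\gtrsim\sum_{k\ne1}\|\hat d_k\|^2$. We choose $b'$ so that $\hat d_1$ does not appear in $w\cdot d$:

$$b'_n=\frac2N\operatorname{Re}(z\zeta^n),\qquad z=\frac{i\sum_nt_n\zeta^{-n}}{\rho\gamma+i}.$$

Since $N\ge3$, we have $\sum_nb'_n\zeta^{-n}=z$, and hence $\sum_nw_n\zeta^{-n}=0$. Also $\|b'\|\lesssim1$. Therefore $\|w\cdot d\|^2\lesssim\sum_{k\ne1}\|\hat d_k\|^2$, and (9) is nonnegative for a large enough $C_1$ depending only on $N$.

Conjugating the coordinates of the $d_n$ in an orthonormal basis conjugates $q$. This gives the bound for the other sign of $\operatorname{Im}q$. ∎

**Lemma 2 (Reduction to a Sectorial Matrix)** *There are an invertible $\theta$-sectorial operator $B$ and a linear map $r$ such that, for all $v$, $y$ and $n$,*

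$$\|Bv\|^2\le\operatorname{Re}\langle Bv,v\rangle,\qquad\|M_n^{1/2}v\|^2\lesssim\operatorname{Re}\langle Bv,v\rangle, \tag{10}$$

$$Ty=(I-B)y-Br(y),\qquad\omega\|r(y)\|^2\lesssim\|y\|^2-\|Ty\|^2. \tag{11}$$

*Proof.* Let $d_n$ be the corrections generated by $y$ in Appendix A, so that $g=(I-T)y$. Put $r(y)=b\cdot d$, and define an operator $\Lambda$ by $\Lambda g=y+r(y)$.

Using $y=u_n+\sum_{l<n}d_l$ in each term of $\langle y,g\rangle=\sum_n\langle y,d_n\rangle$ gives

$$\langle\Lambda g,g\rangle=q(d)+\big(\mathcal D(y)-|d|^2/\omega\big).$$

The bracket is nonnegative by (6). By Lemma 1 and $\rho\le\omega$, the operator $\Lambda$ is $\theta$-sectorial and

$$\operatorname{Re}\langle\Lambda g,g\rangle\ge\mathcal D(y)/4+\|g\|^2/\rho .$$

Let $B=\Lambda^{-1}$ and $v=\Lambda g$. Then $B$ is $\theta$-sectorial, and the first part of (10) follows. Since $v=y+b'\cdot d+(C_1/\rho)g$, (6) gives

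$$\|M_n^{1/2}v\|^2\lesssim\mathcal D(y)+\omega\|g\|^2/\rho^2\lesssim\operatorname{Re}\langle Bv,v\rangle .$$

Finally, $Ty=y-g=y-B(y+r(y))$, and $\|r(y)\|^2\lesssim|d|^2/\omega^2\le\mathcal D(y)/\omega$. ∎

**Lemma 3 (after Kato, 1961)** *Let $B$ be $\theta$-sectorial with $\|B\|\le1$, and suppose $\operatorname{Re}z\ge e^{-L}$ on $W(B)$, where $L\ge2$. Then $\|B^{1/2}(B^*)^{-1/2}\|\le CL^{2\theta/\pi}$ for an absolute constant $C$.*

*Proof.* The $\theta$-sectorial matrices with positive definite Hermitian part are closed under inversion and positive linear combinations. For $0<s<1$,

$$B^s=\frac{\sin\pi s}\pi\int_0^\infty t^{s-1}(I+tB^{-1})^{-1}\,dt .$$

Hence $B^s$ belongs to this class for every $s\in[-1,1]$.

Let $E(z)=B^z(B^*)^{-z}$. Fix a unit vector $v$, and put $f(z)=\langle E(z)v,v\rangle$. This function is entire and $f(0)=1$. With $u=(B^*)^{-z}v$,

$$f(z)=\langle B^{2\operatorname{Re}z}u,u\rangle .$$

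Thus $f\ne0$ and $|\arg f|\le\theta$ on the strip $|\operatorname{Re}z|<1/2$. So $f^{\pi/(2\theta)}$ has nonnegative real part there.

The map $z\mapsto\tan(\pi z/2)$ takes the strip conformally onto the unit disk. At $\alpha=1/2-1/L$, the Schwarz lemma gives

$$|f(\alpha)|^{\pi/(2\theta)}\le\frac{1+\tan(\pi\alpha/2)}{1-\tan(\pi\alpha/2)}=\cot\frac\pi{2L}\le L .$$

The norm of a matrix is at most twice its numerical radius, so $\|E(\alpha)\|\le2L^{2\theta/\pi}$. Now $E(1/2)=B^{1/L}E(\alpha)(B^*)^{-1/L}$. By the Crouzeix–Palencia inequality, each outer factor has norm at most $(1+\sqrt2)e$. ∎

**Proposition 1** *If self-adjoint operators $M_1,\dots,M_N$ satisfy (4), then for all $n$ and $x$,*

$$\sum_{k\ge0}\|T^kM_n^{1/2}x\|^2\lesssim\log^a(3+\kappa)\,\|x\|^2 .$$

*Proof.* Let $y_k=T^kM_n^{1/2}x$. By (11),

$$y_k=(I-B)^kB^{1/2}\,(B^{-1/2}y_0)-\sum_{l<k}(I-B)^{k-1-l}B\,r(y_l),$$

and $\sum_l\|r(y_l)\|^2\lesssim\|y_0\|^2/\omega\le\|x\|^2$.

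For $z\in W(B)$, (10) gives $|z|^2\le\operatorname{Re}z$. Hence

$$1-|1-z|^2\ge\operatorname{Re}z\ge|z|\sin(\pi/N).$$

It follows that $\sum_k|z||1-z|^{2k}\lesssim1$ and $\sum_k|z||1-z|^k\lesssim1$.

Apply the Crouzeix–Palencia inequality to finite sections of two matrix-valued functions. The first is the column with entries $(1-z)^kz^{1/2}$. The second is the triangular Toeplitz matrix with entries $(1-z)^{k-1-l}z$, for $l<k$. The two sums above bound their norms, so

$$\sum_k\|y_k\|^2\lesssim\|B^{-1/2}M_n^{1/2}x\|^2+\|x\|^2 .$$

It remains to bound $B^{-1/2}M_n^{1/2}$, or equivalently its adjoint. By (4) and (10), Lemma 3 applies with some $L\lesssim\log(3+\kappa)$. For $u=(B^*)^{-1/2}v$, (10) gives

$$\|M_n^{1/2}u\|^2\lesssim\operatorname{Re}\langle Bu,u\rangle=\operatorname{Re}\langle B^{1/2}(B^*)^{-1/2}v,v\rangle\lesssim L^a\|v\|^2 . \qquad∎$$

**Proof of Theorem 2.** Let $T_n=Q_n\cdots Q_1Q_N\cdots Q_{n+1}$. Then $T^kQ_N\cdots Q_{n+1}=Q_N\cdots Q_{n+1}T_n^k$, and each $Q_l$ is a contraction. Apply Proposition 1 to this cyclic relabeling, with $x=M_n^{1/2}\xi_n$. Since $\|x\|^2\le\omega\|\xi_n\|^2$, summing in (5) gives the result. ∎

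**Proof of Theorem 4.** Appendices A and B apply to the longer sweep, because it visits every mode. Formula (5) now has one term for each of its $2N-2$ updates.

Put $V=Q_N^{1/2}Q_{N-1}\cdots Q_2Q_1^{1/2}$ and $U=V^*V$. Apply (6) to the product $V$, using $I-Q_n^{1/2}\succeq M_n/2$. This gives $M_n\lesssim I-U$ as quadratic forms, so $\|(I-U)^{-1/2}M_n^{1/2}\|\lesssim1$ for every $n$.

Suppose an error $M_n^{1/2}x$ is injected at some update and has become $y$ by the end of that sweep. Put $w=Q_1^{1/2}y$. After $k\ge1$ further sweeps, the error has norm at most $\|U^{k-1}w\|$.

Each factor applied between the injection and $w$ subtracts a vector $M_l^{1/2}x'$ with $\|x'\|\le\|x\|$. Thus $w$ is a sum of at most $2N$ vectors of this form, and

$$\sum_{k\ge0}\|U^kw\|^2=\langle(I-U^2)^{-1}w,w\rangle\le\|(I-U)^{-1/2}w\|^2\lesssim\|x\|^2 .$$

Also $\|y\|\le\|x\|$. Take $x=M_n^{1/2}\xi_n$ and sum over the updates. ∎

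## D. Proof of Theorem 3

Keep $\theta$, $\gamma$ and $\zeta$ from Appendix C, and let $p$ be a large integer. We construct a sectorial matrix, then a sweep that simulates it, and then a tensor that realizes the sweep.

### D.1. The Matrix

Write $(1-z)^{-a}=\sum_lc_lz^l$. Then $0<c_l\le1$, and

$$\sum_{l<j}c_l=\prod_{l=1}^{j-1}(1+a/l)\ge j^a .$$

Let $\Gamma$ be the symmetric $p\times p$ matrix with diagonal entries $2$ and off-diagonal entries $c_{|j-k|}3^{-|j-k|}$. By diagonal dominance, $I\preceq\Gamma\preceq3I$. Let $\Delta=\operatorname{diag}(3^{-1},\dots,3^{-p})$.

The matrix $\Psi=\Delta\Gamma\Delta^{-1}$ is Toeplitz with symbol

$$(1-z)^{-a}+(1-1/(9z))^{-a},\qquad|z|=1 .$$

This symbol is integrable and has argument in $[-\theta,\theta]$, so $\Psi$ is $\theta$-sectorial. Moreover, $\mathbf 1^T\Psi\mathbf 1\ge\sum_{j\le p}j^a\ge p^{1+a}/2$. A suitably scaled top eigenvector $v$ of $(\Psi+\Psi^T)/2$ therefore satisfies $vv^T\preceq(\Psi+\Psi^T)/2$ and $\|v\|^2\ge p^a/2$.

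Define

$$B=\Gamma^{-1/2}\Delta^2\Gamma^{1/2}=\Gamma^{-1/2}\Delta\,\Psi\,\Delta\Gamma^{-1/2},\qquad S=\frac{B+B^T}2,\qquad x_*=\Gamma^{-1/2}\Delta v .$$

By congruence, $B$ is $\theta$-sectorial and $x_*x_*^T\preceq S$. Also $\|B\|\le\sqrt3/9$.

### D.2. The Sweep

By sectoriality, the Hermitian matrix $S+i\cot\theta\,(B^T-S)$ lies between $0$ and $2S$. Let $Z$ be its square root, so that $\|Z\|\le1$.

Regard $\mathcal E=\mathbb R^p\oplus\mathbb C^p$ as a real Euclidean space. Regard $Z_n=\zeta^nZ$ as a map from $\mathbb R^p$ to $\mathbb C^p$; its real adjoint is $Z_n^*w=\operatorname{Re}(\bar\zeta^nZw)$. Put

$$\epsilon=\omega9^{-p},\qquad k_*=\lceil\epsilon^{-3}\rceil,\qquad V_n=\{(-\epsilon Z_n^*w,\,w):w\in\mathbb C^p\}.$$

Let $P_n$ be the orthogonal projector onto $V_n$, and let $T_0=(I-\omega P_N)\cdots(I-\omega P_1)$.

**Lemma 4** *For large $p$ there is a unit vector $\xi\in V_N$ with $\sum_{k<k_*}\|T_0^k\xi\|^2\gtrsim p^a/\omega$.*

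*Proof.* The projector is

$$P_n(x,w)=(-\epsilon Z_n^*w',\,w'),\qquad w'=(I+\epsilon^2Z_nZ_n^*)^{-1}(w-\epsilon Z_nx).$$

Let $\eta=\omega/(\bar\zeta-1+\omega)$. Then

$$(1-\omega)\eta+\omega=\bar\zeta\eta,\qquad(1-\eta)^{-1}=1-\frac\omega2+\frac{i\omega\gamma}2 .$$

Hence $\arg(1-\eta)=-\theta$ and $|1-\eta|\asymp1$. It follows that $\beta:=N\omega\operatorname{Re}(1-\eta)\asymp\omega$. Taking real parts entrywise,

$$\operatorname{Re}\big((1-\eta)Z^2\big)=\operatorname{Re}(1-\eta)\,B^T .$$

Define $W_nx=(x,\epsilon\eta Z_nx)$. At this point $w'=\epsilon(\eta-1)Z_nx+O(\epsilon^3\|x\|)$. Substitution gives

$$(I-\omega P_n)W_n=W_{n-1}\big(I-\beta\epsilon^2B^T/N\big)+O(\epsilon^3),$$

in operator norm, with constants that depend only on $N$. Compose these relations from $n=N$ down to $n=1$, and take adjoints. With $W=W_0=W_N$,

$$W^*T_0=(I-\beta\epsilon^2B)W^*+O(\epsilon^3). \tag{12}$$

For $\xi=(-\epsilon Z_N^*w,w)$ we have $W^*\xi=-\epsilon Y^*w$, where $Y=(1-\eta)Z:\mathbb R^p\to\mathbb C^p$ satisfies $Y^*Y=|1-\eta|^2S$. Since $x_*x_*^T\preceq S$, we can choose $\|w\|\le1$ so that $W^*\xi=\epsilon|1-\eta|x_*$. Then $\|\xi\|\le\sqrt2$.

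For large $p$ we have $\beta\epsilon^2\le1$, so every power of $I-\beta\epsilon^2B$ has norm at most $\sqrt3$. Iterating (12) gives

$$\|(I-\beta\epsilon^2B)^kW^*\xi\|\lesssim\|T_0^k\xi\|+\epsilon^3\sum_{l<k}\|T_0^l\xi\| .$$

Since $k_*\epsilon^3\le2$, squaring and summing yields

$$\sum_{k<k_*}\|T_0^k\xi\|^2\gtrsim\epsilon^2\sum_{k<k_*}\|(I-\beta\epsilon^2B)^kx_*\|^2\ge\frac{\epsilon^2}3\sum_{j=1}^p9^{-j}v_j^2\sum_{k<k_*}(1-\beta\epsilon^29^{-j})^{2k}.$$

For every $j\le p$ we have $k_*\beta\epsilon^29^{-j}\ge\beta/\omega\gtrsim1$. The inner sum is therefore $\gtrsim9^j/(\beta\epsilon^2)$, and the total is $\gtrsim\|v\|^2/\beta\gtrsim p^a/\omega$. Normalizing $\xi$ completes the proof. ∎

### D.3. The Tensor

Let $\tau=k_*^{-4}$, let $L$ be a large integer, and put $I_0=1+2p+L$. Identify the $n$th mode space $\mathbb R^{I_0}$ isometrically with $\mathbb R\oplus V_n\oplus\mathbb R^L$, in such a way that the constant vector $f=I_0^{-1/2}\mathbf 1$ corresponds to $(1,0,0)$. Write its elements as $x_n=(\alpha_n,u_n,y_n)$.

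Choose a linear map $\mathrm{cl}$ from $\mathcal E$ to real skew-symmetric matrices such that $\mathrm{cl}(u)^2=-\|u\|^2I$. For example, on the exterior algebra of $\mathcal E$, take exterior multiplication by $u$ minus its adjoint. The normalized trace satisfies $\overline{\operatorname{tr}}\,\mathrm{cl}(u)=0$ and $\overline{\operatorname{tr}}\,(\mathrm{cl}(u)\,\mathrm{cl}(u'))=-\langle u,u'\rangle$.

With $\xi$ from Lemma 4, define $\mathcal X$ by the multilinear form

$$\mathcal X(x_1,\dots,x_N)=\overline{\operatorname{tr}}\prod_{n=1}^N\big(\alpha_nI+\sqrt{1-\tau}\,\mathrm{cl}(u_n)\big)+\frac\tau2\langle y_1,y_2\rangle\,\alpha_3\cdots\alpha_{N-1}\,\langle u_N,\xi\rangle. \tag{13}$$

**Global optimality.** Let the $x_n$ be unit vectors, and put $s_n^2=1-\alpha_n^2$. The $n$th matrix in the product is a multiple of an orthogonal matrix, of norm at most $(1-\tau s_n^2)^{1/2}$. Therefore

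$$|\mathcal X(x_1,\dots,x_N)|\le\Big(1-\frac\tau2(s_1^2+s_2^2)\Big)\prod_{n\ge3}(1-\tau s_n^2)^{1/2}+\frac\tau4(s_1^2+s_2^2)\le1 .$$

Equality requires every $s_n=0$. Since $\mathcal X(f,\dots,f)=1$, the unique best rank-one approximation is $f\circ\dots\circ f$.

**The Hessian.** We have $F=\|\mathcal X\|_F^2-2\mathcal X(x_1,\dots,x_N)+\prod_n\|x_n\|^2$. At $(f,\dots,f)$, for perturbations $\delta_n=(t_n,u_n,y_n)$, the quadratic term is

$$\|\delta\|_H^2=\Big(\sum_nt_n\Big)^2+\sum_n\|y_n\|^2+(1-\tau)\Big\|\sum_nu_n\Big\|^2+\tau\sum_n\|u_n\|^2. \tag{14}$$

Its kernel consists of the rescaling directions, and its nonzero eigenvalues are at least $\tau$. Every $G_n$ equals one and all leverage scores are equal, so $\mu=1$ and $\sigma=NF_*$.

Take $\lambda=(1-\omega)/\omega$. Then $\kappa\le1/(\omega\tau)$, and $M_n$ is $\omega$ times the $\mathcal H$-orthogonal projector onto block $n$.

To meet the normalization convention of Assumption 1, multiply each factor by $I_0^{1/2}$, the tensor by $I_0^{N/2}$, and $\lambda$ by $I_0^{N-1}$. This leaves $\mu$, $\omega$, $\kappa$ and $\Phi/\sigma$ unchanged, so we continue in the original scale.

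**Propagation of errors.** By (14), the $u$-coordinates form an orthogonal summand of $\mathcal H$ that every $M_n$ preserves. This summand embeds isometrically in $\mathcal E^{N+1}$ by

$$(u_1,\dots,u_N)\mapsto\Big(\sqrt{1-\tau}\sum_nu_n,\ \sqrt\tau u_1,\dots,\sqrt\tau u_N\Big).$$

On block $n$, the embedding is within $O(\sqrt\tau)$ of the isometry $u\mapsto(u,0,\dots,0)$. The projector onto its image is therefore within $O(\sqrt\tau)$ of $P_n\oplus0$.

Let $\tilde\xi$ be the perturbation with $u_N=\xi$ and all other coordinates zero. Telescoping the products of contractions gives

$$\|T^k\tilde\xi\|_H\ge\|T_0^k\xi\|-O\big((k+1)\sqrt\tau\big).$$

The squares of these errors sum, over $k<k_*$, to $O(k_*^3\tau)=O(1/k_*)$. For large $p$, Lemma 4 thus gives $\sum_k\|T^k\tilde\xi\|_H^2\gtrsim p^a/\omega$.

**The sampling noise.** Let $E=\mathcal X-f\circ\dots\circ f$. Because the factors are constant vectors, the nonzero block of $\xi_N$ has covariance $E_{(N)}E_{(N)}^T/m$.

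Contract $E$ with the same basis vector of $\mathbb R^L$ in modes $1$ and $2$, and with $f$ in modes $3,\dots,N-1$. By (13), the result is $(\tau/2)\xi$. These $L$ contractions are against orthonormal tensors, so

$$E_{(N)}E_{(N)}^T\succeq\frac{\tau^2L}4\,\xi\xi^T .$$

The second term of (13) is orthogonal to the rest of $E$. Hence $F_*$ equals $\tau^2L/4$ plus a quantity independent of $L$. Choose $L$ so large that $\tau^2L/4\ge F_*/2$. Keeping only $n=N$ in (5), we obtain

$$\Phi\ge\frac{F_*}2\,\omega^2\sum_k\|T^k\tilde\xi\|_H^2\gtrsim\omega\,\sigma\,p^a .$$

Finally, $\log\kappa\le\log(k_*^4/\omega)\le27p$ once $p$ is large in terms of $\omega$. Taking $p=\lfloor(\log\bar\kappa)/27\rfloor$ proves Theorem 3. ∎
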